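# Negative Learning Rates Exponentially Accelerate Langevin Dynamics on Generic Multi-modal Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Contour stochastic gradient Langevin dynamics sometimes takes steps with a negative learning rate, and its authors credit these steps with the escape from local traps. We prove that the freedom to change sign gives an exponential speedup on every generic multi-modal energy on a torus. With stable nonnegative learning rates and arbitrary temperatures, every schedule needs $\delta^{-c}$ steps to end near the global minimum with probability $1-\delta$. A schedule with the three rates $h,0,-h$ needs only $\mathrm{polylog}(1/\delta)$ steps, and such schedules can also give the modes any prescribed weights. On rotated sums of $N$ multi-modal blocks, which have exponentially many local minima, one universal signed schedule finds the global minimum in $\mathrm{polylog}(N)$ steps. Stable nonnegative rates need $N^c$ steps there, even with feedback, restarts, replica exchange and advance knowledge of the noise. The mechanism is a sign pattern that acts as a band-pass filter on the Hessian spectrum.

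## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) [Welling and Teh, 2011] is slow to leave local minima. The usual remedy is to vary the learning rate and the temperature, as in simulated annealing [Chiang et al., 1987; Hajek, 1988; Holley et al., 1989], cyclical schedules [Zhang et al., 2020] and replica exchange [Deng et al., 2020a]. Heating has a basic defect: noise that empties a bad well also ejects the sampler from a good one. As a result, the failure probability of annealing decays only polynomially in the running time.

Deng, Lin and Liang [2020b] introduced contour SGLD (CSGLD), which multiplies the gradient by an adaptive scalar. They observed that this multiplier can become negative, and presented the resulting uphill moves as a main attraction of the method. Their analysis concerns convergence of the adaptive weights and of weighted averages. It leaves open whether a negative learning rate can achieve anything that heating cannot.

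This paper shows that it can, on every generic multi-modal landscape. The required numbers of steps are as follows.

| Task | Stable nonnegative rates | Signed rates |
|---|---|---|
| Reach the global minimum with failure probability $\delta$, using a fixed schedule | at least $\delta^{-c}$ | $\log^C(1/\delta)$ |
| Reach the global minimum of $N$ rotated blocks | at least $N^c$, even with feedback | $\log^C N$, without feedback |

Signed schedules also solve the mode-weighting problem of multi-modal simulation, in a number of steps that does not depend on the target temperature. To our knowledge, no earlier result gives a superpolynomial benefit of negative learning rates on generic non-convex energies.

## 2 Langevin dynamics with signed learning rates

Let $U$ be an energy on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, which we identify with a periodic function on $\mathbb R^d$. We study

$$x_{k+1}=x_k-h_k\big(\nabla U(x_k)+e_k\big)+\sigma_k w_{k+1}. \tag{1}$$

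Here $e_k$ is a gradient error, and $w_{k+1}\sim\mathcal N(0,I_d)$ is independent of the past. A *schedule* is a deterministic sequence $(h_k,\sigma_k)$. The simulation step of CSGLD has the form (1), with $h_k$ equal to the learning rate times the gradient multiplier.

**Assumption 1.** $U$ is $C^3$, all its critical points are nondegenerate, and $\|\nabla^2U\|\le L$.

Let $\mathcal Z$ be the finite set of critical points. Write $\lambda(z)$ for the largest eigenvalue of $\nabla^2U(z)$, and put $\mathcal Z_+=\{z\in\mathcal Z:\lambda(z)>0\}$. Fix any $h\in(0,1/(2L)]$. We use three kinds of steps:

- a *descent* $\mathsf D(x)=x-h\nabla U(x)$;
- an *ascent* $\mathsf A(x)=x+h\nabla U(x)$;
- a *kick* of size $\sigma$, which maps $x$ to $x+\sigma w$.

### 2.1 A naïve use of ascent

Near a minimum, $n$ ascents multiply a displacement along a Hessian eigenvalue $s$ by $(1+hs)^n$. This factor increases with $s$, so sharper wells are emptied first. If the global minimum is sharper than a trap, plain ascent ejects the sampler from the wrong well.

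### 2.2 How to excite one critical point at a time

Both $\mathsf D$ and $\mathsf A$ fix every critical point. At such a point, the derivative of $\mathsf A^b\circ\mathsf D^a$ is $p(\nabla^2U)$, where

$$p(s)=(1-hs)^a(1+hs)^b. \tag{2}$$

On $(-1/h,1/h)$ this polynomial peaks at $hs=(b-a)/(b+a)$. We can therefore tune the proportion of ascents to the eigenvalue $\lambda(z)$ of a chosen point $z$. Repeating the pattern amplifies a tiny kick at $z$ to order one, while the same kick at the target remains negligible.

This pushes the sampler out of $z$ along a top eigenvector, which need not lead toward the target. A topological argument will show that such moves, together with descent, nevertheless connect all critical points.

### 2.3 The schedule

The parameters are $\gamma\in(0,1)$, integers $J,P,Q,\ell$, and a filter $(a_z,b_z,\rho_z)$ with an amplitude $\alpha_z\in[0,1]$ for each $z\in\mathcal Z_+$. Write $\Phi_z=\mathsf A^{b_z}\circ\mathsf D^{a_z}$.

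> **Algorithm 1 (one cycle).** Repeat the following sweep $|\mathcal Z|$ times.
>
> **[1.] (Descent block)** Repeat $J+2$ times: take $\ell$ descents, then a kick of size $\gamma^\ell$.
>
> **[2.] (Pulse blocks)** For each $z\in\mathcal Z_+$ and each $j=1,\dots,J$:
>
> - take $Q\ell$ descents, then a kick of size $\alpha_z\rho_z^{-P\ell}$;
> - apply $\Phi_z$ a total of $P\ell$ times;
> - take $j\ell$ ascents, then a kick of size $\gamma^\ell$.

The cycle is a fixed list of signs and noise levels. It never inspects the position or the energy of the sampler.

### 2.4 Related work

First, Catoni [1992] identified the optimal polynomial rate of annealing on finite state spaces. Theorem 3 below is a counterpart for (1), without a sharp exponent. Ozgul et al. [2026] show that decaying a positive learning rate can itself give exponential gains. Han et al. [2025] and Son [2026] obtain bounds polynomial in the inverse temperature for tempering methods on multi-well energies. Rotated sums of double wells were proposed by Leng et al. [2023] as a benchmark for quantum optimization, with a quantum cost polynomial in the dimension.

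Second, the closest use of negative steps is by Shugart and Altschuler [2025]. They exploit the incomplete cancellation of opposite steps to make gradient descent-ascent converge on convex-concave problems. Our filter relies on the same effect. Wu et al. [2018] explain how large positive learning rates select flat minima through linear stability.

Third, three of our tools are classical: polynomial filters [Saad, 2011], the treatment of noise as a control [Meyn and Tweedie, 1993], and the fixed-point map of Nash [1951].

## 3 Theoretical study of signed schedules

Fix $r\in(0,1/6)$ so small that the closed balls of radius $3r$ around the local minima are disjoint and $\nabla^2U$ is positive definite on them. Let $B(S)$ be the set of points at distance less than $r$ from $S$. Constants $C,c>0$ depend only on $U$, $r$ and the learning-rate bound. Throughout, $\delta\le1/3$. All proofs are in the supplementary material.

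### 3.1 Convergence analysis

Call a nonempty set $S$ of local minima *nonresonant* if $\lambda(z)$ is not an eigenvalue of $\nabla^2U(m)$ for any $z\in\mathcal Z\setminus S$ and $m\in S$.

For an open dense set of $C^3$ energies, Assumption 1 holds and every single minimum is nonresonant. Indeed, Morse functions are dense, and adding small localized multiples of $|x-z|^2$ shifts their Hessian spectra independently. We call these energies *generic*.

**Lemma 1 (One cycle).** *Under Assumption 1, there are rational parameters $\gamma,J,P,Q,(a_z,b_z,\rho_z)$ and a constant $C_0$ such that the following holds for all large $\ell$. A cycle has at most $C_0\ell$ steps and at most $C_0$ kicks. Put $K=\gamma^{-\ell/2}$, and suppose that $|e_k|\le e^{-C_0\ell}$ throughout the cycle.*

*(a) Let $m$ be a local minimum such that $\alpha_z=0$ whenever $\lambda(z)$ is an eigenvalue of $\nabla^2U(m)$. If the cycle starts in $B(m)$ and every kick has $|w|\le K$, then it ends in $B(m)$.*

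*(b) Let $S$ be a nonempty set of local minima, and let $\alpha_z=1$ for $z\notin S$. For every starting point there is a set of kicks, of probability at least $e^{-C_0\ell}$, for which the cycle ends in $B(S)$.*

A cycle thus captures the sampler with probability polynomial in $1/K$, and loses it with probability exponentially small in $K^2$. This imbalance gives the main result.

**Theorem 1 (Polylogarithmic convergence).** *Let Assumption 1 hold and let $S$ be nonresonant. For every $\delta$ there is a schedule with $h_k\in\{h,0,-h\}$ and length $n\le\log^C(1/\delta)$ such that, from every starting point,*

$$\mathbb P\Big(x_n\notin B(S)\ \text{ and }\ \max_{k<n}|e_k|\le\log^{-C}(1/\delta)\Big)\le\delta .$$

*If the vectors $w_k$ are projected onto the ball of radius $2$, a single periodic schedule tolerates errors $|e_k|\le c$ and fails with probability at most $e^{-cT}$ after $T$ periods.*

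If $U$ is an average of losses with bounded gradients, Hoeffding's inequality shows that mini-batches of size $\mathrm{polylog}(1/\delta)$ meet the error bound with probability $1-\delta$.

The geometric rate in the last statement is optimal. The maps $\mathsf D$ and $\mathsf A$ are diffeomorphisms with Jacobian at most $(3/2)^d$. So from a uniform start and with exact gradients, the density of $x_n$ is everywhere at least $(2/3)^{dn}$.

### 3.2 Prescribing the weights of the modes

**Theorem 2 (Arbitrary mode weights).** *Let $U$ be generic, with local minima $m_1,\dots,m_q$. Let $x_0$ be uniform and $e_k=0$. For every probability vector $p$ and every $\delta$, there is a schedule with $h_k\in\{h,0,-h\}$ and length $n\le\log^C(1/\delta)$ such that*

$$\sum_{i=1}^q\big|\mathbb P(x_n\in B(m_i))-p_i\big|\le\delta .$$

The constant does not depend on $p$. For $\tau\le c/\log(1/\delta)$, the distribution $\pi\propto e^{-U/\tau}$ puts all but $\delta$ of its mass in these balls. Theorem 2 reproduces its mode weights at a cost independent of $\tau$. What remains is sampling within a ball on which $U$ is strongly convex.

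### 3.3 The limit of nonnegative learning rates

Fix $\bar h<2/L$, the usual stability range for gradient descent.

**Theorem 3 (Every trap keeps polynomial mass).** *Let Assumption 1 hold, let $x_0$ be uniform, and let $e_k=0$. For every schedule with $h_k\in[0,\bar h]$ and arbitrary $\sigma_k\ge0$, every local minimum $m$ satisfies*

$$\mathbb P\big(x_n\in B(m)\big)\ge n^{-C_1}\qquad\text{for all }n\ge2,$$

*where $C_1$ does not depend on the schedule.*

Hence, if some local minimum lies outside $S$, these schedules need $\delta^{-1/C_1}$ steps to match Theorem 1.

## 4 High-dimensional landscapes

In fixed dimension one can avoid Theorem 3 by restarting and keeping the best point. In high dimension the separation survives restarts and every other use of feedback. Consider

$$\mathbf U(x)=\sum_{i=1}^NU(y_i)+R(y),\qquad (y_1,\dots,y_N)=Ox\in\mathbb R^{Nd},$$

where $O$ is an unknown orthogonal matrix and $R$ is a $C^1$ periodic coupling. Suppose that $U$ satisfies Assumption 1, has $q\ge2$ local minima, and has a unique global minimizer $m_\star$, which is nonresonant. For $R=0$ there are $q^N$ local minima per period.

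Let $G=\{x:y_i\in B(m_\star)\text{ for all }i\}$. When the gradients $\nabla_{y_i}R$ are small enough, $G$ contains every global minimizer, because moving a block from outside $B(m_\star)$ to $m_\star$ lowers the energy. We run (1) on $\mathbf U$ with exact gradients.

**Theorem 4 (Exponential separation).**

*(i) Suppose that $|\nabla_{y_i}R|\le\log^{-C}(N/\delta)$ for all $i$. A schedule with rates in $\{h,0,-h\}$, independent of $O$ and $R$, reaches $G$ from any starting point in $\log^C(N/\delta)$ steps with probability at least $1-\delta$.*

*(ii) Let $R=0$. There is one infinite schedule with rates in $\{h,0,-h\}$, depending only on $h$, such that for every $U$ as above with $L\le1/(2h)$, and all $N,O,x_0,\delta$,*

$$\mathbb P\Big(\min_{k\le\log^C(N/\delta)}\mathbf U(x_k)\le\min\mathbf U+\delta\Big)\ge1-\delta .$$

*(iii) Let $R=0$, let $N$ be large, and let $M\le e^{N^c}$. Independently draw $M$ uniform starting points and, for each step, $M$ standard Gaussian vectors. With probability at least $1-e^{-N^c}$, no trajectory of at most $N^c$ steps reaches $G$. This holds simultaneously for every choice of one of the starting points, one of the Gaussian vectors at each step, and values $h_k\in[0,\bar h]$, $\sigma_k\in[0,N]$.*

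The choices in (iii) may depend on all the randomness. Within the stated ranges of $h_k$ and $\sigma_k$, the bound therefore covers:

- every adaptive contour method whose multiplier stays nonnegative;
- Metropolis corrections, since a rejection is a step with $h_k=\sigma_k=0$;
- restarts, replica exchange and resampling among $M$ chains.

## 5 Conclusion

Sign changes let a scalar learning rate distinguish critical points by their curvature and empty them selectively. On every generic multi-modal energy on a torus, this replaces the polynomial cost of annealing by a polylogarithmic one.

The results have several limits. The exponent $C$ depends on $U$ and may be large. The signs are scheduled, and we do not show that the histogram update of CSGLD discovers them. The amplitudes in Theorem 2 come from a fixed-point theorem. The lower bounds do not cover momentum, preconditioning, or learning rates of $2/L$ and above.

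# Supplementary Material

Section A collects four deterministic lemmas. Section B proves Lemma 1 and Theorems 1 and 2. Sections C and D prove Theorems 3 and 4.

## A Geometry of descent and ascent

Since $hL\le1/2$, the maps $\mathsf D$ and $\mathsf A$ are $C^2$ diffeomorphisms with Lipschitz constant at most $3/2$. For $t\in[0,1]$,

$$\langle\nabla U(x\pm th\nabla U(x)),\nabla U(x)\rangle\ge\tfrac12|\nabla U(x)|^2 .$$

So $U$ is monotone along the segments from $x$ to $\mathsf Dx$ and from $x$ to $\mathsf Ax$. Using also $|\nabla U(x)|\le\frac32|\nabla U(\mathsf D^{-1}x)|$, we obtain

$$|U(Fx)-U(x)|\ge\tfrac h5|\nabla U(x)|^2\qquad\text{for }F\in\{\mathsf D,\mathsf A,\mathsf D^{-1}\}. \tag{3}$$

The map $\mathsf D$ lowers the energy. The maps $\mathsf A$ and $\mathsf D^{-1}$ raise it, and they send each connected component of a set $\{U>u\}$ into itself.

**Lemma A1 (Settling).** *There are $J$ and $\gamma<1$ with the following property. For all large $\ell$, all $x$ and all $F\in\{\mathsf D,\mathsf A,\mathsf D^{-1}\}$, some $j\in\{1,\dots,J\}$ satisfies $\operatorname{dist}(F^{j\ell}x,\mathcal Z)\le\gamma^\ell$.*

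**Proof.** Nondegeneracy and compactness give $\operatorname{dist}(x,\mathcal Z)\le C|\nabla U(x)|$. Hence $\operatorname{dist}(U(x),U(\mathcal Z))\le C|\nabla U(x)|^2$. Put $u_k=U(F^kx)$. We treat nonincreasing $u_k$, the other case being symmetric. By (3), for some $c\in(0,1)$,

$$u_k-u_{k+1}\ge c\operatorname{dist}(u_k,U(\mathcal Z)),\qquad u_k-u_{k+1}\ge c\operatorname{dist}(F^kx,\mathcal Z)^2. \tag{4}$$

Among $|\mathcal Z|+1$ consecutive time windows of length $4\ell$, one has no critical value strictly between its first and last energies. Label its times $0,\dots,4\ell$. In this window $u_k\in[u,u']$ for two consecutive critical values $u<u'$.

If $u_{2\ell}\ge(u+u')/2$, then (4) gives $u'-u_{k+1}\ge(1+c)(u'-u_k)$ for $k\le2\ell$. Thus

$$u_\ell-u_{\ell+1}\le u'-u_{\ell+1}\le C(1+c)^{-\ell}.$$

Otherwise $u_{k+1}-u\le(1-c)(u_k-u)$ for $2\ell\le k<4\ell$. Thus

$$u_{3\ell}-u_{3\ell+1}\le u_{3\ell}-u\le C(1-c)^\ell.$$

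In either case, the second inequality of (4) proves the claim with $J=4|\mathcal Z|+4$. ∎

**Lemma A2 (Filter).** *For each $z\in\mathcal Z_+$ there are positive integers $a_z,b_z$ whose polynomial (2) satisfies $p(\lambda(z))>p(s)>0$ whenever $s\ne\lambda(z)$ is zero or a Hessian eigenvalue at a critical point.*

**Proof.** Write $\lambda=\lambda(z)$. The function

$$s\mapsto(1-h\lambda)\log(1-hs)+(1+h\lambda)\log(1+hs)$$

is strictly concave on $[-L,L]$ and stationary at $\lambda$. The finitely many strict inequalities required persist when its two coefficients are replaced by nearby rationals. Now clear denominators. ∎

**Lemma A3 (Amplification).** *Let $F$ be a $C^2$ map with fixed point $z$. Suppose that $\|F'(z)\|=g>1$ and $F'(z)v=gv$ for a unit vector $v$. Then, for all small $t>0$ and uniformly in $n\ge0$,*

$$|F^n(z+g^{-n}tv)-z-tv|\le Ct^2 .$$

**Proof.** For small $y$ we have $|F(z+y)-z-F'(z)y|\le C'|y|^2$. For $0\le k\le n$, put $t_k=g^{k-n}t$ and $\Delta_k=|F^k(z+t_0v)-z-t_kv|$. Then $\Delta_0=0$. As long as $\Delta_k\le t_k$,

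$$\Delta_{k+1}\le g\Delta_k+4C't_k^2.$$

Take $C=4C'/(g^2-g)$ and $t\le1/C$. Induction gives $\Delta_k\le Ct_k^2\le t_k$. ∎

Call $\Omega$ an *upper component at $z$* if it is a connected component of $\{U>U(z)\}$ whose closure contains $z$. Such components exist exactly when $z\in\mathcal Z_+$.

Let $v$ be a unit eigenvector for $\lambda(z)$. By the Morse lemma, the set $\{U>U(z)\}$ has one local component near $z$ if the Hessian has at least two positive eigenvalues. If it has exactly one, there are two local components, entered along $v$ and $-v$. So, for one choice of the sign of $v$, any given upper component contains $z+tv$ for all small $t>0$.

**Lemma A4 (Connectivity).** *Consider a directed graph on $\mathcal Z$. Suppose that, for every $z$ and every upper component $\Omega$ at $z$, there is an edge from $z$ into $\Omega$ and an edge from $\Omega$ to $z$. Then the graph is strongly connected.*

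**Proof.** We show by downward induction on the critical value $u$ that critical points in the same component of $\{U\ge u\}$ can reach one another. At the largest value the components are single points. At the smallest value the claim is the lemma.

Let $u<u'$ be consecutive critical values, and let $\Omega$ be a component of $\{U>u\}$. For $s\in(u,u')$, the upward gradient flow retracts $\Omega$ onto the compact set $\Omega\cap\{U\ge s\}$, which is therefore connected. The decreasing intersection $\Omega\cap\{U\ge u'\}$ of these sets is connected, and it contains all critical points of $\Omega$. By induction these points reach one another. By hypothesis, each critical point of level $u$ in $\overline\Omega$ reaches them and is reached from them.

There are finitely many components $\Omega$, since each contains a local maximum. A component of $\{U\ge u\}$ is either an isolated local maximum or a connected finite union of closures $\overline\Omega$. Two distinct closures can meet only at critical points of level $u$, because $\{U>u\}$ has a single local component near a regular point of that level. Passing through these meeting points completes the induction. ∎

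## B Convergence analysis

### B.1 Proof of Lemma 1

**Parameters.** Take $J$ and $\gamma$ from Lemma A1. Increase $\gamma$ to a rational number below $1$ such that:

- $\gamma\ge1-h\lambda(z)$ for every $z\in\mathcal Z_+$;
- $|\mathsf Dx-m|\le\gamma|x-m|$ on $B(m)$, for every local minimum $m$.

Take $a_z,b_z$ from Lemma A2, and let $g_z=p(\lambda(z))>p(0)=1$. Then $\|\Phi_z'(z)\|=g_z$. Moreover, $\|\Phi_z'(m)\|<g_z$ at every minimum $m$ whose Hessian does not have the eigenvalue $\lambda(z)$.

We can therefore choose rational $\rho_z<g_z$ and $\beta<1$, with $\beta\rho_z>1$, such that all these pairs $(z,m)$ satisfy

$$|\Phi_z(x)-m|\le\beta\rho_z|x-m|\quad\text{in a fixed neighborhood of }m. \tag{5}$$

Finally, choose $P$ and then $Q$ so that

$$\gamma^{-1/2}\beta^P(3/2)^J\le\tfrac12,\qquad \gamma^Q(3/2)^{P(a_z+b_z)+J}\le\tfrac12\quad\text{for all }z. \tag{6}$$

Since $\rho_z\le(3/2)^{a_z+b_z}$, we also have $\gamma^Q\le\rho_z^{-P}$. None of these choices depends on $\ell$, which gives the bounds on the numbers of steps and kicks. Steps 1–3 assume $e_k=0$.

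**Step 1: the target is undisturbed.** Under the hypotheses of (a), we show that every block maps $B(m)$ to within $r/2$ of $m$ when $\ell$ is large.

In a descent block, the distance to $m$ after each kick is at most $r\gamma^\ell+\gamma^{\ell/2}$.

In a pulse block with $\alpha_z=0$, the Lipschitz bounds and (6) show that the distance before the last kick is at most $2^{-\ell}$.

In a pulse block with $\alpha_z>0$, inequality (5) is available. The distance after the first kick is at most $2K\rho_z^{-P\ell}$. After $i\le P\ell$ applications of $\Phi_z$, it is at most

$$2K\rho_z^{-P\ell}(\beta\rho_z)^i\le2K\beta^{P\ell}\le2^{1-\ell},$$

so (5) applies at every repetition. After the ascents, it is at most $2K\beta^{P\ell}(3/2)^{J\ell}\le2^{1-\ell}$.

In both cases the last kick adds at most $\gamma^{\ell/2}$, which proves the claim.

**Step 2: moves between critical points.** Set all amplitudes to $1$. Draw an edge $z\to z'$ if some block sends $z$ exactly to $z'$ for a choice of kicks with $|w|\le1$. We verify the hypothesis of Lemma A4.

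Let $\Omega$ be an upper component at $z$, entered along the top eigenvector $v$. Fix a small $t\in(0,1]$, independent of $\ell$. By Taylor's theorem, the ball of radius $Ct^2$ around $z+tv$ lies in

$$\Omega'=\Omega\cap\{U\ge U(z)+\lambda(z)t^2/4\}.$$

The set $\Omega'$ is invariant under $\mathsf A$ and $\mathsf D^{-1}$. For large $\ell$, its closed $\gamma^\ell$-neighborhood lies in $\Omega$.

*An edge from $z$ into $\Omega$.* Start a pulse block for $z$ at the point $z$, which the descents fix. Choose the first kick $w=(\rho_z/g_z)^{P\ell}tv$. By Lemma A3, the repetitions of $\Phi_z$ end at a point $y\in\Omega'$. By Lemma A1, some $\mathsf A^{j\ell}y$ with $j\le J$ is within $\gamma^\ell$ of a critical point $z'$, and necessarily $z'\in\Omega$. In the block with this $j$, the last kick can land on $z'$.

*An edge from $\Omega$ to $z$.* Put $y_0=z+(1-h\lambda(z))^\ell tv$, so that $|y_0-z|\le\gamma^\ell$. Apply Lemma A3 to $\mathsf D^{-1}$ with $g=(1-h\lambda(z))^{-1}$. It gives $\mathsf D^{-\ell}y_0\in\Omega'$. By Lemma A1, some $y=\mathsf D^{-(j+1)\ell}y_0$ with $j\le J$ is within $\gamma^\ell$ of a critical point $z'\in\Omega$.

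Start the descent block at $z'$. Use the first kick to move to $y$, and set the next $j$ kicks to zero. The descents lead to $y_0$, and kick number $j+2$ can land on $z$. Set all later kicks to zero.

The graph is therefore strongly connected.

**Step 3: steering into $S$.** Start anywhere. By Lemma A1, one kick with $|w|\le1$ in the first descent block can land on a critical point. Follow a shortest path in the graph from this point to $S$, using one edge in each later sweep. In all other blocks take zero kicks, which leave critical points fixed.

The path has at most $|\mathcal Z|-1$ edges and uses no edge leaving $S$. We may use only the edges constructed in Step 2, so the path needs only amplitudes that equal $1$ in (b). Hence kicks with $|w|\le1$ can end the cycle exactly on $S$.

**Step 4: perturbations.** A cycle has $O(\ell)$ steps, each $3/2$-Lipschitz, and all kick sizes are at most $1$. So changing each $w$ by at most $\eta$, or adding gradient errors of size at most $\eta$, moves the endpoint by at most $e^{C\ell}\eta$. Choose $\eta=e^{-C'\ell}$ so that this is less than $r/2$. Step 1 then gives (a).

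For (b), consider the set of kicks for which the error-free cycle ends within $r/2$ of $S$. It contains a product of boundedly many balls of radius $\eta$, centered in the unit ball. Its Gaussian probability is therefore at least $e^{-C_0\ell}$ for large $C_0$. For these kicks, the cycle with errors ends in $B(S)$. ∎

### B.2 Proof of Theorem 1

Set $\alpha_z=0$ on $S$ and $\alpha_z=1$ elsewhere, and run $T$ cycles. By nonresonance, Lemma 1(a) applies to every $m\in S$.

Suppose that the errors obey the bound of Lemma 1. The run then ends in $B(S)$ if the event of Lemma 1(b) occurs in some cycle and all kicks have $|w|\le K$. Since $\mathbb P(|w|>K)\le2de^{-K^2/(2d)}$, the failure probability is at most

$$\exp(-Te^{-C_0\ell})+2dC_0T\,e^{-K^2/(2d)}. \tag{7}$$

Take $T=\lceil Ke^{C_0\ell}\rceil$, which is polynomial in $K=\gamma^{-\ell/2}$. For large $\ell$, (7) is at most $2e^{-K}$. Choose the smallest such $\ell$ with $K\ge\log(2/\delta)$. The number of steps and the inverse error tolerance $e^{C_0\ell}$ are then at most $\log^C(1/\delta)$.

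For projected noise, fix one large $\ell$ with $K\ge2$. The second term of (7) disappears. The first is unchanged, because the balls in Step 4 lie within radius $2$. ∎

### B.3 Proof of Theorem 2

Choose $\ell$ and $T$ so that (7) is at most $\delta/(3q+3)$. Fix thresholds $1/q=\theta_0>\theta_1>\dots>\theta_{q+1}>0$. Let $\varphi_s:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,\theta_s]$ and to $0$ on $[\theta_{s-1},1]$.

Given a probability vector $t$, run $q+1$ phases of $T$ cycles each. In phase $s$, set $\alpha_{m_i}=\varphi_s(t_i)$, and give all saddles amplitude $1$.

One of the $q+1$ intervals $(\theta_s,\theta_{s-1})$ contains no $t_i$. In that phase, the amplitudes vanish on the nonempty set $S=\{m_i:t_i\ge\theta_{s-1}\}$ and equal $1$ elsewhere. They also vanish on $S$ in all later phases. Lemma 1 and (7) therefore give

$$\mathbb P\Big(x_n\in\bigcup_{i:\,t_i>0}B(m_i)\Big)\ge1-\delta/3. \tag{8}$$

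Take a continuous partition of unity $(\chi_i)$ with $\chi_i=1$ on $B(m_i)$, and put $f_i(t)=\mathbb E\chi_i(x_n)$. For fixed noise and starting point, $x_n$ is continuous in $t$. So $f$ is a continuous map of the simplex into itself.

Let $\Delta(t)=\sum_i(p_i-f_i(t))_+$. By Brouwer's theorem, the map

$$t_i\mapsto\frac{t_i+(p_i-f_i(t))_+}{1+\Delta(t)}$$

has a fixed point. At this point $t_i\Delta=(p_i-f_i)_+$.

If $\Delta=0$, then $f=p$. Otherwise $f_i>p_i$ forces $t_i=0$, and (8) gives

$$\Delta=\sum_i(f_i-p_i)_+\le\sum_{i:\,t_i=0}f_i\le\delta/3 .$$

In both cases $\|f-p\|_1\le2\delta/3$. By (8) again, $\sum_i|f_i-\mathbb P(x_n\in B(m_i))|\le\delta/3$. ∎

## C Proof of Theorem 3

Split the $n$ steps into consecutive groups, closing a group as soon as its learning rates sum to at least $1/L$. Every group has sum at most $3/L$, and only the last can have sum below $1/L$. We use two facts.

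**(F1)** Suppose two runs through a group start at the same point, and the partial sums of their noises differ by at most $\eta$. Then the runs differ by at most $e^3\eta$. This is the discrete Grönwall inequality.

**(F2)** A noiseless step in $B(m)$ multiplies the distance to $m$ by at most $1-ch_k$. Indeed, the Hessian eigenvalues there lie in some interval $[\mu,L]$ with $\mu>0$, and $0\le h_k\le\bar h<2/L$. So a complete noiseless group contracts by a fixed factor $\omega<1$.

Put $\eta=e^{-3}(1-\omega)r/2$. Call a group *hot* if its total variance $v=\sum_k\sigma_k^2$ is at least $c_0/\log n$, and *cold* otherwise.

**Cold groups keep the sampler trapped.** In a cold group, the Gaussian maximal inequality shows that some partial sum of the noise exceeds $\eta$ with probability at most

$$2d\exp\big(-\eta^2\log n/(2dc_0)\big).$$

For small $c_0$ this is at most $1/(2n)$. If no such event occurs, (F1) and (F2) show that a run starting within $r/2$ of $m$ is again within $r/2$ after each complete group. It is within $r$ after a final incomplete group. So a run that starts within $r/2$ of $m$ and meets only cold groups ends in $B(m)$ with probability at least $1/2$.

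If no group is hot, the theorem follows from the uniform start.

**The last hot group refills the trap.** Condition on the position $x$ at the start of this group, and lift the run to $\mathbb R^d$. The total noise $Y=\sum_k\sigma_kw_{k+1}$ has law $\mathcal N(0,vI_d)$. It is independent of the residuals $\sigma_kw_{k+1}-(\sigma_k^2/v)Y$, on which we also condition.

The endpoint is now a function $F(Y)$. By (F1), $F$ is $e^3$-Lipschitz, and

$$|F(Y)-x-Y|\le3\|\nabla U\|_\infty/L.$$

Brouwer's theorem, applied to $Y\mapsto m'+Y-F(Y)$, shows that every point $m'$ has a preimage under $F$. This preimage is within a constant distance of $m'-x$.

At least $(1+\sqrt v)^d$ lifts $m'$ of $m$ lie within $\sqrt d(1+\sqrt v)$ of $x$. Around a preimage of each, take the ball of radius $e^{-3}r/2$. Its image lies within $r/2$ of that lift, so these balls are disjoint. They lie within $C(1+\sqrt v)$ of the origin. The group therefore ends within $r/2$ of $m$ with probability at least

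$$c(1+\sqrt v)^d\,v^{-d/2}e^{-C(1+v)/v}\ \ge\ c'e^{-C/v}\ \ge\ c'n^{-C/c_0}.$$

All later groups are cold, which costs at most a further factor of $2$. Since $n\ge2$, the constants can be absorbed into the exponent. ∎

## D Proof of Theorem 4

The recursion commutes with orthogonal changes of coordinates, so we work with $y=Ox$.

**(i)** Each block follows (1) with error $e_k=\nabla_{y_i}R$. Apply Theorem 1 with $S=\{m_\star\}$ and failure probability $\delta/N$, and take a union bound over the blocks.

**(ii)** Apart from $\ell$, a cycle with amplitudes in $\{0,1\}$ is specified by a finite list of rational numbers. Enumerate all such lists. The universal schedule runs in stages $s=1,2,\dots$. In stage $s$, for each of the first $s$ lists and each $\ell\le s$, it runs as many full cycles as fit into $2^s$ steps, followed by $2^s$ descents.

Given $U$, consider the list used in Theorem 1 for $S=\{m_\star\}$. Its index depends only on $U$ and $h$. Take the least sufficiently large $\ell$ with $K\ge\log(2N/\delta)$. Some stage with $s=O(\ell)$ runs this list and this $\ell$ for at least $Ke^{C_0\ell}$ cycles, and also satisfies $2^s\ge C\log(N/\delta)$.

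The number of cycles in that run is at most $2^s=K^{O(1)}$, so (7) is at most $\delta/N$. The bound holds from any starting point, so the earlier stages do no harm. With probability at least $1-\delta$, the run ends in $G$.

The descents that follow reduce the energy gap to at most $NLr^2\gamma^{2^s}\le\delta$. The total number of steps so far is $O(s^22^s)\le\log^C(N/\delta)$.

**(iii)** Take $c=1/(C_1+3)$ and $n=\lfloor N^c\rfloor$. Shorter trajectories can be padded with steps $h_k=\sigma_k=0$. Outside an event of probability at most $2dnMNe^{-N^2/(2d)}$, every block of every Gaussian vector has norm at most $N$.

Round all $h_k$ and $\sigma_k$ down to a grid of mesh

$$\frac{r}{n3^n(\|\nabla U\|_\infty+N)}.$$

Each step is $3$-Lipschitz in each block, so rounding moves each block of the endpoint by at most $r$. Fix a local minimum $m\ne m_\star$. If a trajectory ends in $G$, its rounded version has no block in $B(m)$.

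Counting starting points, noise indices and grid values, there are at most $\exp(CN^{2c})$ rounded trajectories. For each fixed one, the $N$ blocks are independent and Theorem 3 applies to each. The probability that no block ends in $B(m)$ is thus at most

$$(1-n^{-C_1})^N\le\exp(-N^{1-cC_1})=\exp(-N^{3c}).$$

For large $N$, a union bound gives total probability at most $e^{-N^c}$. ∎
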